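# ON RECOVERING A QUADRATIC OPTIMIZATION PROBLEM WITH A SINGLE QUADRATIC CONSTRAINT FROM ITS LAGRANGE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrange multipliers of a quadratic problem in $n$ variables with one quadratic constraint are eigenvalues of a matrix pencil. We ask whether these eigenvalues determine the problem, up to an affine change of variables and a positive scaling. We treat the generic case, in which the pencil has $2n$ distinct finite eigenvalues. Among problems whose Lagrangian is strictly convex at a given parameter value, the eigenvalues determine the Morse indices of all stationary points and the order of their objective values. If they are all real, they determine the problem itself within this class. For the trust-region subproblem, any $2n$ distinct real numbers are the eigenvalues of exactly one instance, which is found by minimizing an explicit strictly convex function. In contrast, almost every trust-region instance with a nonreal eigenvalue shares all its eigenvalues with another instance, and $2^{n-1}$ instances can share the same eigenvalues.

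**Key words.** quadratically constrained quadratic optimization, trust-region subproblem, Lagrange multiplier, inverse eigenvalue problem

**AMS subject classifications.** 90C20, 90C26, 65F18

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$ be symmetric, $a,b\in\mathbb R^n$ and $\beta\in\mathbb R$, and consider the problem

$$\begin{aligned}\min\quad & q(x):=x^TAx+2a^Tx\\ & g(x):=x^TBx+2b^Tx+\beta\le 0.\end{aligned}\tag{1.1}$$

The Lagrange multipliers of $q$ on the surface $g=0$ are eigenvalues of the pencil

$$M(\lambda)=\begin{bmatrix}\beta & b^T & -(a+\lambda b)^T\\ b & B & -(A+\lambda B)\\ -(a+\lambda b) & -(A+\lambda B) & 0\end{bmatrix}.\tag{1.2}$$

Adachi and Nakatsukasa [2] used this pencil to compute the global minimizer. Taati and Salahi [16] used a shifted and inverted form of it to compute candidates for the local non-global minimizers, assuming that $A+\hat\lambda B\succ0$ for some $\hat\lambda$. Those minimizers were later characterized in [17], and there are at most two of them [3].

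The case $B=I$, $b=0$, $\beta=-1$ is the trust-region subproblem (TRS). It has at most one local non-global minimizer [10]. On the sphere, the global minimizer corresponds to the rightmost eigenvalue [1] and the local non-global minimizer to the second rightmost [12]; see also [13].

These works pass from the problem to a few of its eigenvalues. To build test instances, Taati and Salahi take a step in the opposite direction: they construct problems in which two multipliers are known in advance [16, Lemma 6.1]. This suggests a question that we have not found in the literature. *Do the eigenvalues of (1.2) determine the problem, and can all of them be prescribed?* After the obvious changes of variables, a problem has $2n$ parameters, and it generically has $2n$ distinct finite eigenvalues. Assuming that it does, we prove the following.

1. Among problems with $A+\hat\lambda B\succ0$ for a given $\hat\lambda$, the eigenvalues determine the order of the objective values and the Morse indices of all stationary points (Lemma 3.1 and Theorem 3.2).
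2. In the same class, a problem whose eigenvalues are all real is determined by them (Theorem 4.1). Without the definiteness condition, exponentially many problems have the same real eigenvalues (Proposition 4.2).
3. Any $2n$ distinct real numbers are the eigenvalues of exactly one TRS, which is obtained from a strictly convex minimization (Theorem 4.6).
4. Outside an algebraic hypersurface, a TRS is determined among all TRS by its eigenvalues **if and only if** they are all real (Theorem 5.1). With $s\le n-1$ nonreal conjugate pairs, $2^s$ instances can have the same eigenvalues (Theorem 5.2).

The eigenvalues are the critical points of the dual function, so the closest earlier work concerns rational functions with prescribed critical points. Item 2 relies on theorems of Goldberg [9] and of Eremenko and Gabrielov [6]. Our contribution there is to show that definiteness singles out one of their solutions. The existence and uniqueness in item 3 could also be extracted from [6, 9], but our proof is independent of them. It uses a classical electrostatic energy (see [14, 15]), whose convexity in this setting appears to be new. Item 4 uses a degree argument, a technique applied to real Wronski maps in [5].

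Section 2 collects the assumptions and some facts on the dual function. Section 3 characterizes the stationary points. Sections 4 and 5 treat real and nonreal multipliers, respectively. Section 6 gives an application and examples.

**Notations:** $A\succ0$ means that $A$ is positive definite, and $\operatorname{diag}(p_i)$ is the diagonal matrix with entries $p_1,\dots,p_n$. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. The Catalan number is $C_n=\frac1{n+1}\binom{2n}{n}$.

## 2. Characterization of the multipliers

### 2.1. Assumptions

We call $x\in\mathbb R^n$ a *stationary point* if

$$g(x)=0,\qquad (A+\lambda B)x=-(a+\lambda b)$$

for some real $\lambda$, of either sign. Its *index* is the number of negative eigenvalues of the form $A+\lambda B$ on the tangent space $(Bx+b)^\perp$.

Set $W(\lambda)=(-1)^n\det M(\lambda)$. We call the complex roots of $W$ the *multipliers* of (1.1).

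**Assumption 1.** Problem (1.1) has exactly $2n$ distinct multipliers.

**Assumption 2.** For a given $\hat\lambda\in\mathbb R$, we have $A+\hat\lambda B\succ0$.

When $W(\hat\lambda)\ne0$, the eigenvalues of the pencil used in [16] are $0$ and the numbers $1/(\lambda-\hat\lambda)$, where $\lambda$ runs over the multipliers. Thus our results apply to that pencil too.

Two problems are *equivalent* if

$$\tilde q(x)=\rho\,\big(q(Zx+x_0)-q(x_0)\big),\qquad \tilde g(x)=\rho\, g(Zx+x_0)$$

for some $\rho>0$, some invertible $Z$ and some $x_0$. Equivalent problems have the same multipliers, so recovery is possible only up to equivalence.

### 2.2. The dual function

Where $A+\lambda B$ is invertible, put $x(\lambda)=-(A+\lambda B)^{-1}(a+\lambda b)$ and

$$D(\lambda)=\lambda\beta-(a+\lambda b)^T(A+\lambda B)^{-1}(a+\lambda b),\qquad \varphi(\lambda)=D'(\lambda)=g(x(\lambda)).$$

The *dual function* $D(\lambda)$ is the critical value of $q+\lambda g$. We have $D=P/Q$, where

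$$P=\det\begin{bmatrix}A+\lambda B & a+\lambda b\\ (a+\lambda b)^T&\lambda\beta\end{bmatrix},\qquad Q=\det(A+\lambda B).$$

Taking a Schur complement in (1.2), as in [2, 16], gives

$$W=Q^2\varphi=P'Q-PQ'.\tag{2.1}$$

By continuity, $W=P'Q-PQ'$ also holds when $Q\equiv0$.

The next lemma is a form of the standard theory of symmetric realizations.

LEMMA 2.1. *(i) Under Assumption 1, $B$ is nonsingular, and $D$ has degree $n+1$ and a simple pole at infinity. Its critical points on the Riemann sphere are the multipliers.*

*(ii) Two problems satisfying Assumption 1 are equivalent if and only if $\tilde D-\rho D$ is constant for some $\rho>0$.*

*(iii) Every real rational function of degree $n+1$ with a simple pole at infinity is, up to an additive constant, the dual function of a problem (1.1).*

*Proof.* (i) We have $\deg P\le n+1$ and $\deg Q\le n$. By (2.1), $\deg W=2n$ forces equality in both. A common root of $P$ and $Q$ would be a multiple root of $W$, so $P$ and $Q$ are coprime. The assertions follow.

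(ii) Necessity is clear. For sufficiency, rescale so that $\rho=1$, and translate each problem so that $b=0$. With $T=-B^{-1}A$ and $v=B^{-1}a$, the expansion at infinity is

$$D(\lambda)=\beta\lambda-v^TB(\lambda I-T)^{-1}v=\beta\lambda-\sum_{k\ge0}h_k\lambda^{-k-1},\qquad h_k=v^TBT^kv.$$

The vectors $v,Tv,\dots,T^{n-1}v$ form a basis, since otherwise $\deg D\le n$. In this basis, $B=(h_{i+j})$, $A=-(h_{i+j+1})$ and $a=(h_i)$, where $0\le i,j<n$. So all the data are determined by $D'$.

(iii) Write the function as $\beta\lambda+\text{const}-R/Q$, with $R$ and $Q$ coprime and $\deg R<\deg Q=n$. On the space $\mathbb R[\lambda]/(Q)$, let $B(f_1,f_2)$ be the coefficient of $\lambda^{-1}$ in the expansion of $f_1f_2R/Q$ at infinity. This symmetric form is nondegenerate because $R$ is invertible modulo $Q$. Put $A(f_1,f_2)=-B(\lambda f_1,f_2)$, $a=B(1,\cdot)$ and $b=0$. Then $T$ is multiplication by $\lambda$, $v=1$, and $\sum_k h_k\lambda^{-k-1}=R/Q$. ∎

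LEMMA 2.2. *Under Assumptions 1 and 2, problem (1.1) is equivalent to one with*

$$B=\operatorname{diag}(\sigma_i),\quad A=-\operatorname{diag}(\sigma_ip_i),\quad b=0,\quad \beta\neq0,\quad a_i\ne0\ \text{ for all } i,$$

*where $p_1<\dots<p_n$ and $\sigma_i=\operatorname{sign}(\hat\lambda-p_i)\in\{\pm1\}$. For this problem,*

$$D(\lambda)=\beta\lambda-\sum_{i=1}^n\frac{\sigma_ia_i^2}{\lambda-p_i},\qquad \varphi(\lambda)=\beta+\sum_{i=1}^n\frac{\sigma_ia_i^2}{(\lambda-p_i)^2}.\tag{2.2}$$

*The multipliers are the zeros of $\varphi$, and the real ones correspond one-to-one to the stationary points.*

*Proof.* Since $B$ is nonsingular, we can translate so that $b=0$, diagonalize $A+\hat\lambda B$ and $B$ by one congruence, and scale the entries of $B$ to $\pm1$. This gives (2.2). As $\deg D=n+1$, the $p_i$ are distinct, and $\beta$ and all $a_i$ are nonzero. Hence $W(p_i)\neq0$, and $(A+p_iB)x=-a$ has no solution. Finally, $Bx\ne0$ on the surface $g=0$, so a stationary point has only one multiplier. ∎

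We now recall the results on rational functions that we need. Let $f$ be a real rational function of degree $n+1$ with $2n$ distinct real critical points. The part of $f^{-1}(\mathbb R\cup\{\infty\})$ in the open upper half-plane consists of $n$ disjoint arcs joining the critical points in pairs [6]. This noncrossing pairing is the *net* of $f$. There are $C_n$ noncrossing pairings of $2n$ points. We identify $f$ with $L\circ f$ for every Möbius transformation $L$; real functions identified in this way have the same net.

THEOREM 2.3 ([6, 9]). *Up to this identification, at most $C_n$ rational functions of degree $n+1$ have $2n$ given distinct critical points. If the points are real, every noncrossing pairing of them is the net of a real such function. Consequently, for real points there are exactly $C_n$ functions, one for each net.*

## 3. Characterization of the stationary points

In this section we read the stationary points from the multipliers, whether or not all of these are real. The first lemma adapts an identity that is known for convex constraints [7, 8].

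LEMMA 3.1. *Suppose that Assumptions 1 and 2 hold. The real multipliers have distinct distances from $\hat\lambda$, and the objective values of their stationary points increase strictly with this distance. If real multipliers exist, the nearest one, $\lambda_g$, satisfies $A+\lambda_gB\succ0$.*

*Proof.* Let $x,x'$ be stationary points with multipliers $\lambda\ne\lambda'$, and let $z=x'-x\neq0$. Expanding the Lagrangian at each of the two points gives

$$q(x')-q(x)=z^T(A+\lambda B)z=-z^T(A+\lambda'B)z.$$

With $\mu=\lambda-\hat\lambda$ and $\mu'=\lambda'-\hat\lambda$, it follows that

$$(\mu'+\mu)\,\big(q(x')-q(x)\big)=(\mu'-\mu)\,z^T(A+\hat\lambda B)z.$$

The right side is nonzero. Hence $|\mu'|\ne|\mu|$, and $q(x')-q(x)$ has the sign of $\mu'^2-\mu^2$.

Next use the form of Lemma 2.2, and consider the interval on which $A+\lambda B\succ0$. The function $\varphi$ tends to $+\infty$ at a finite left endpoint and to $-\infty$ at a finite right endpoint. If the right endpoint is infinite, then $B=I$, and the limit $\beta$ is negative because $g$ has a zero. Likewise, the limit at an infinite left endpoint is positive. So $\varphi$ has a root in the interval. Its stationary point minimizes $q$ on $g=0$, and therefore this root is $\lambda_g$. ∎

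The next theorem extends the TRS result of [12] to all indices and to indefinite $B$. As in [12], we examine the secular function on a vertical line.

THEOREM 3.2. *Suppose that Assumptions 1 and 2 hold. Let $x^*$ be a stationary point with multiplier $\lambda^*\ne\lambda_g$. Let $N$ be the number of multipliers in the open disc whose diameter is the segment between $\lambda_g$ and $\lambda^*$. Then $x^*$ is nondegenerate and has index $\lceil N/2\rceil$.*

*Proof.* Replacing $g$ by $-g$ negates the multipliers and preserves the indices. So we may assume that $\lambda^*>\lambda_g$. By Lemma 3.1, we may take $\hat\lambda=\lambda_g$ in Lemma 2.2.

The matrix $H=A+\lambda^*B$ is nonsingular. It has $k$ negative eigenvalues, where $k$ is the number of $p_i$ in $(\lambda_g,\lambda^*)$. With $u=Bx^*$, we have $u^TH^{-1}u=-\varphi'(\lambda^*)/2\ne0$. Hence $\mathbb R^n$ is the $H$-orthogonal direct sum of $u^\perp$ and the line through $H^{-1}u$. So $x^*$ is nondegenerate of index $k-\delta$, where $\delta=1$ if $\varphi'(\lambda^*)>0$ and $\delta=0$ otherwise.

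To compute $N$, put $\eta=1/(\lambda-\lambda_g)$, $t=1/(\lambda^*-\lambda_g)$ and $\nu_i=1/(p_i-\lambda_g)$. The disc becomes the half-plane $\operatorname{Re}\eta>t$. Since $\varphi(\lambda_g)=0$, equation (2.2) becomes

$$\Phi(\eta):=\varphi(\lambda)=-\sum_i\omega_i\frac{2\eta-\nu_i}{(\eta-\nu_i)^2},\qquad \omega_i=a_i^2|\nu_i|^3>0.$$

Subtracting $\Phi(t)=0$ term by term gives

$$\Psi(\eta):=\frac{\Phi(\eta)}{\eta^2-t^2}=\sum_i\frac{\omega_i}{(t-\nu_i)^2}\left[\frac1{\eta-\nu_i}+\frac{\eta(t-\eta)}{(\eta+t)(\eta-\nu_i)^2}\right].$$

Let $\eta=t+\mathrm iy$ with $y>0$. The first term in the bracket has imaginary part $-y/|\eta-\nu_i|^2$. The second has modulus less than $y/|\eta-\nu_i|^2$, because $|\eta|<|\eta+t|$. Thus $\operatorname{Im}\Psi(t+\mathrm iy)<0$.

Moreover, $\Psi(t)=-\varphi'(\lambda^*)/(2t^3)$, and $\Psi(\eta)\sim-2\eta^{-3}\sum_i\omega_i$ at infinity. So as $y$ goes from $0$ to $\infty$, the argument of $\Psi(t+\mathrm iy)$ goes from $-\delta\pi$ to $-\pi/2$. By symmetry, it changes by $\pi-2\delta\pi$ down the whole line. Along a large right semicircle, its change tends to $-3\pi$.

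In the half-plane, $\Psi$ has $N$ zeros and $k$ double poles. The argument principle gives $N=2k-1-\delta$, and hence $k-\delta=\lceil N/2\rceil$. ∎

## 4. Recovering the problem from real multipliers

### 4.1. A general quadratic constraint

We are now in a position to prove uniqueness.

THEOREM 4.1. *Suppose that two problems of the form (1.1) satisfy Assumption 2 with the same $\hat\lambda$ and have the same $2n$ distinct real multipliers. Then they are equivalent.*

*Proof.* Consider either problem, in the form of Lemma 2.2. Number its multipliers $\lambda_{(1)},\dots,\lambda_{(2n)}$ by increasing distance from $\hat\lambda$. The number $v_j=D(\lambda_{(j)})$ is the objective value at the corresponding stationary point. By Lemma 3.1, $v_1<\dots<v_{2n}$.

We claim that $D$ takes each real value $\tau$ at most once in the open upper half-plane. The sequence $\sigma_1,\dots,\sigma_n$ changes sign at most once. Whenever $\sigma_i=\sigma_{i+1}$, the function $D$ maps $(p_i,p_{i+1})$ onto $\mathbb R$. Thus at least $n-2$ of the $n+1$ solutions of $D(\lambda)=\tau$ are real. The nonreal solutions come in conjugate pairs, so there is at most one pair. This proves the claim.

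On each of the $n$ arcs defining the net, $D$ is real and finite and has nonzero derivative. So it maps the arc onto the open interval between the values at its endpoints. By the claim, these $n$ intervals are disjoint. Each $v_j$ is an endpoint of exactly one of them, so they are

$$(v_1,v_2),\ (v_3,v_4),\ \dots,\ (v_{2n-1},v_{2n}).$$

Therefore the net pairs $\lambda_{(2j-1)}$ with $\lambda_{(2j)}$ for each $j$. It depends only on the multipliers and on $\hat\lambda$.

By Theorem 2.3, the two dual functions satisfy $\tilde D=L\circ D$ for a Möbius transformation $L$. Both are real and have a pole at infinity, so $\tilde D-\rho D$ is constant for some real $\rho\ne0$. By (2.2), both $D''(\hat\lambda)$ and $\tilde D''(\hat\lambda)$ are negative. Hence $\rho>0$, and Lemma 2.1(ii) completes the proof. ∎

The following direct translation of Theorem 2.3 shows that Assumption 2 cannot be omitted.

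PROPOSITION 4.2. *Exactly $2C_n$ equivalence classes of problems (1.1) have a given set of $2n$ distinct real multipliers.*

*Proof.* Each of the $C_n$ functions of Theorem 2.3 has a real representative with a pole at infinity. This pole is simple, since infinity is not a critical point. The representative is unique up to a nonzero real factor and an additive constant. By Lemma 2.1, it gives exactly two equivalence classes, one for each sign of the factor, and every class arises in this way. ∎

### 4.2. The trust-region subproblem

Every problem with $B\succ0$ and a strictly feasible point is equivalent to a TRS. For a TRS, let $p_i$ be the eigenvalues of $-A$, and let $w_i$ be the squared components of $a$ in a corresponding orthonormal eigenbasis. Then $-W$ is the monic polynomial

$$V_{p,w}(\lambda)=\prod_{i=1}^n(\lambda-p_i)^2\cdot\left(1-\sum_{i=1}^n\frac{w_i}{(\lambda-p_i)^2}\right).\tag{4.1}$$

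If $w_i=0$, or if $p_i=p_k$ for some $k\ne i$, then $(\lambda-p_i)^2$ divides $V_{p,w}$. So under Assumption 1, the pair $(p,w)$ lies in

$$\mathcal T=\{(p,w)\in\mathbb R^{2n}: p_1<\dots<p_n,\ w_1,\dots,w_n>0\}.$$

By Lemma 2.1(ii), two such instances are equivalent exactly when they have the same $(p,w)$, that is, when they differ by an orthogonal change of variables.

For a real monic polynomial $V$ of degree $2n$, define

$$E_V(p)=2\sum_{i<k}\log|p_i-p_k|-\sum_{i=1}^n\log|V(p_i)|.$$

The next lemma is the classical condition that certain residues vanish; compare [14, 15].

LEMMA 4.3. *Let $p_1,\dots,p_n$ be distinct real numbers. There are positive $w_i$ with $V=V_{p,w}$ if and only if $V(p_i)<0$ for all $i$ and $\nabla E_V(p)=0$. In that case,*

$$w_i=-\frac{V(p_i)}{\prod_{k\ne i}(p_i-p_k)^2}.\tag{4.2}$$

*Proof.* Expand $V(\lambda)/\prod_i(\lambda-p_i)^2$ in partial fractions. The constant term is $1$. The coefficient of $(\lambda-p_i)^{-2}$ is $-w_i$, with $w_i$ given by (4.2). When $V(p_i)\neq0$, the coefficient of $(\lambda-p_i)^{-1}$ is

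$$w_i\left(\sum_{k\ne i}\frac2{p_i-p_k}-\frac{V'(p_i)}{V(p_i)}\right)=w_i\frac{\partial E_V}{\partial p_i}.$$

Comparison with (4.1) gives the result. ∎

For ordered $p$, the first sum in $E_V$ is concave. The following lemma shows that interlacing roots compensate for it.

LEMMA 4.4. *Fix $c_1<\dots<c_{n-1}$. On the set $p_1<c_1<p_2<\dots<c_{n-1}<p_n$, the logarithm of*

$$K_c(p)=\frac{\prod_{i<k}(p_k-p_i)}{\prod_{i=1}^n\prod_{m=1}^{n-1}|p_i-c_m|}$$

*is a convex function of $p$.*

*Proof.* For $n=1$ we have $K_c=1$, so let $n\ge2$. For $1\le m<n$, let $u_m\in\mathbb R^n$ have entries $1/(p_i-c_m)$. Put $u_0=u_n=0$, and let $e$ be the vector of ones. By Cauchy's determinant formula, with one node at infinity, $K_c$ is a positive constant multiple of $|\det[e,u_1,\dots,u_{n-1}]|$.

Let $L$ be the $n\times n$ matrix with columns $u_{m-1}-u_m$. Its row sums are zero. For $i\ne m$,

$$-L_{im}=\begin{cases}\dfrac1{|p_i-c_1|}, & m=1,\\[2mm] \dfrac{c_m-c_{m-1}}{|p_i-c_{m-1}|\,|p_i-c_m|}, & 1<m<n,\\[2mm] \dfrac1{|p_i-c_{n-1}|}, & m=n.\end{cases}$$

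Each of these functions is positive and log-convex.

By column operations, our determinant equals, up to sign, that of $L$ with its first column replaced by $e$. This is the sum over $i$ of the $(i,1)$ cofactors of $L$. Since the row sums vanish, the $(i,1)$ cofactor equals the $(i,i)$ cofactor.

By the directed matrix-tree theorem [4], the $(i,i)$ cofactor is the sum of $\prod_{j\to m}(-L_{jm})$ over all spanning trees on $\{1,\dots,n\}$ with edges directed toward $i$. Thus $K_c$ is a sum of products of log-convex functions, and so it is log-convex. ∎

We allow some double roots in the next lemma, for use in Section 5.

LEMMA 4.5. *Let $V=\prod_{j=1}^{2n}(\lambda-\lambda_j)$, where*

$$\lambda_1<\lambda_2\le\lambda_3<\lambda_4\le\dots\le\lambda_{2n-1}<\lambda_{2n}.$$

*On the box $\mathcal B=\prod_{i=1}^n(\lambda_{2i-1},\lambda_{2i})$, the function $E_V$ has a positive definite Hessian and exactly one critical point, which is its minimizer.*

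*Proof.* Put $c_m=\lambda_{2m}$ and $c'_m=\lambda_{2m+1}$ for $1\le m<n$. Both sequences interlace every $p\in\mathcal B$, and

$$E_V=\log K_c+\log K_{c'}-\sum_{i=1}^n\log\big((p_i-\lambda_1)(\lambda_{2n}-p_i)\big).$$

The first two terms are convex by Lemma 4.4, and the last has a positive definite Hessian.

On $\mathcal B$, the function $K_c$ is at least a positive constant times

$$\prod_{m=1}^{n-1}\frac{p_{m+1}-p_m}{(c_m-p_m)(p_{m+1}-c_m)}=\prod_{m=1}^{n-1}\left(\frac1{c_m-p_m}+\frac1{p_{m+1}-c_m}\right),$$

and the same holds for $c'$. So all three terms are bounded below, and their sum tends to $+\infty$ at the boundary of $\mathcal B$. Hence the minimum is attained. ∎

THEOREM 4.6. *Any real numbers $\lambda_1<\dots<\lambda_{2n}$ are the multipliers of exactly one TRS, up to an orthogonal change of variables. With $V=\prod_j(\lambda-\lambda_j)$, its vector $p$ minimizes the strictly convex function $E_V$ on $\mathcal B$, and $w$ is given by (4.2).*

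*Proof.* For $p\in\mathcal B$ we have $V(p_i)<0$ for all $i$. So Lemmas 4.3 and 4.5 give a TRS with these multipliers.

Conversely, let $V_{p,w}=V$. The last factor in (4.1) has one root below $p_1$ and one above $p_n$. It is strictly concave on each interval $(p_i,p_{i+1})$, so it has at most two roots there. As it has $2n$ real roots, each such interval contains exactly two. Hence $p\in\mathcal B$, and the same two lemmas give uniqueness. ∎

## 5. The case of nonreal multipliers

We identify the real monic polynomials of degree $2n$ with $\mathbb R^{2n}$. Let $\Omega$ be the polynomial map $(p,w)\mapsto V_{p,w}$ on $\mathcal T$, and let $J(p,w)$ be its Jacobian determinant. By Theorem 4.6, the image of $\Omega$ contains a nonempty open set. By Sard's theorem, $J$ is therefore not the zero polynomial. The discriminant of $V_{p,w}$ is not the zero polynomial either. So the hypotheses of the next theorem hold outside an algebraic hypersurface of $\mathcal T$.

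THEOREM 5.1. *Consider a TRS that satisfies Assumption 1 and has $J(p,w)\neq0$. It is the only TRS with its multipliers, up to an orthogonal change of variables, if and only if all its multipliers are real.*

*Proof.* Sufficiency is Theorem 4.6. For necessity, suppose that there are $s\ge1$ nonreal conjugate pairs. Let $U_s$ be the set of real monic polynomials of degree $2n$ with distinct roots and exactly $s$ such pairs. This set is open. It is connected because the increasing $(2n-2s)$-tuples of reals form a connected set, as do the configurations of $s$ distinct points in the upper half-plane.

We first show that $\Omega:\Omega^{-1}(U_s)\to U_s$ is proper. Every $V_{p,w}$ with $(p,w)\in\mathcal T$ has real roots $\lambda_-<p_1$ and $\lambda_+>p_n$, and

$$\sum_i\frac{w_i}{(\lambda_+-p_i)^2}=1.\tag{5.1}$$

If $V_{p,w}$ stays in a compact subset of $U_s$, its roots are bounded. Then $p$ is bounded, and by (5.1) so is $w$. A limit point outside $\mathcal T$ would have $w_i=0$ or $p_i=p_{i+1}$ for some $i$. Its polynomial would have a multiple root, which is impossible in $U_s$. Thus the map is proper.

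Next we show that it is not onto. If $\operatorname{Re}z\ge\lambda_+$ and $z\ne\lambda_+$, then $|z-p_i|>\lambda_+-p_i$ for all $i$. By (5.1), $z$ is not a root of $V_{p,w}$. So the rightmost root is real, as observed in [1]. But $U_s$ contains polynomials whose rightmost roots are nonreal.

For a proper smooth map between open subsets of $\mathbb R^{2n}$ with connected target, the number of preimages of a regular value is finite, and its parity does not depend on the value [11]. A point outside the image is a regular value, so here the parity is even.

If $(p,w)$ were the only preimage of $V_{p,w}$, then $J(p,w)\ne0$ would make $V_{p,w}$ a regular value with one preimage. This is impossible, so a second preimage exists. ∎

THEOREM 5.2. *For each $1\le s\le n-1$, there are $2^s$ pairwise inequivalent TRS with the same $2n$ distinct multipliers, of which exactly $2s$ are nonreal.*

*Proof.* Fix real numbers $\mu_1<\dots<\mu_{2n-2s}$, and put $F(\lambda)=\prod_j(\lambda-\mu_j)$. For distinct $r_1,\dots,r_s\in(\mu_1,\mu_2)$ and $S\subseteq\{1,\dots,s\}$, define

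$$V_\varepsilon=F\prod_{j=1}^s\big((\lambda-r_j)^2+\varepsilon^2\big),\qquad V^S=F\prod_{j\in S}(\lambda-r_j)^2.$$

Lemma 4.5 applies to $V^S$ in dimension $n-s+|S|$. Let $p^S$ be the resulting critical point. Its entries differ from $r_j$ for $j\in S$. It is a smooth function of $(r_j)_{j\in S}$ alone, by the implicit function theorem. Avoiding a set of measure zero, we may therefore choose $r$ so that no entry of any $p^S$ equals any $r_j$.

Fix $S$. We seek a critical point of $E_{V_\varepsilon}$ whose $n$ entries are those of a vector $p$ near $p^S$, together with $r_j+\varepsilon^2\xi_j$ for $j\notin S$.

In the equation for an entry $p_i$, each $j\notin S$ contributes

$$\frac2{p_i-r_j-\varepsilon^2\xi_j}-\frac{2(p_i-r_j)}{(p_i-r_j)^2+\varepsilon^2},$$

which vanishes at $\varepsilon=0$. So at $\varepsilon=0$ these equations reduce to $\nabla E_{V^S}(p)=0$.

The equation for an entry $r_j+\varepsilon^2\xi_j$ has the form

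$$-\frac{2\xi_j}{1+\varepsilon^2\xi_j^2}+R_j(p,\xi,\varepsilon)=0.$$

Here the first term comes from the factor $(\lambda-r_j)^2+\varepsilon^2$, and $R_j$ collects all the others. The function $R_j$ is smooth near $\varepsilon=0$ and independent of $\xi$ at $\varepsilon=0$.

Hence at $\varepsilon=0$ the system has a solution with $p=p^S$. Its Jacobian in $(p,\xi)$ is block triangular, with invertible diagonal blocks $\nabla^2E_{V^S}(p^S)$ and $-2I$. By the implicit function theorem, the solution persists for small $\varepsilon>0$.

Its entries are distinct. The polynomial $F$, and hence $V_\varepsilon$, is negative at each of them. By Lemma 4.3, they define a TRS with polynomial $V_\varepsilon$.

As $\varepsilon\to0$, the limiting set of entries contains $r_j$ exactly when $j\notin S$. So for small $\varepsilon$, different subsets $S$ give inequivalent instances. ∎

## 6. Application and examples

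Theorem 4.6 generates test instances in which every multiplier is chosen in advance.

> **Algorithm 6.1.** Construct a TRS with prescribed multipliers.
>
> INPUT: real numbers $\lambda_1<\dots<\lambda_{2n}$.
>
> Step 1. Set $V=\prod_j(\lambda-\lambda_j)$ and find the minimizer $p$ of $E_V$ on $\mathcal B$.
>
> Step 2. Compute $w$ from (4.2).
>
> Step 3. Return $A=-\operatorname{diag}(p_i)$ and $a=(\sqrt{w_1},\dots,\sqrt{w_n})^T$.

By Section 3, the stationary point with multiplier $\lambda_{2n-j}$ has index $\lfloor j/2\rfloor$. If $\lambda_{2n-1}>0$, then $\lambda_{2n}$ gives the global minimizer on the ball, and $\lambda_{2n-1}$ gives the local non-global minimizer.

For $n=2$ the inverse problem can be solved by hand. Suppose that the multipliers are distinct and are the roots of $\lambda^4-k\lambda^2-2v\lambda+m$. Comparing coefficients in (2.1) shows that, up to a nonzero factor and an additive constant,

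$$D(\lambda)=\lambda+\frac{(k-2d)\lambda+v}{\lambda^2-d},\qquad\text{where}\quad 3d^2-kd=m.\tag{6.1}$$

**Example 1.** For $k=42$, $v=0$ and $m=-135$, we get $d=5$ or $d=9$. The corresponding TRS have the data

$$A=\operatorname{diag}(\sqrt5,-\sqrt5),\ a=(4,4)^T\qquad\text{and}\qquad A=\operatorname{diag}(3,-3),\ a=(\sqrt{12},\sqrt{12})^T.$$

Both have the multipliers $\pm3\sqrt5$ and $\pm\mathrm i\sqrt3$. Their optimal values are $-27\sqrt5/5$ and $-5\sqrt5$. So when some multipliers are nonreal, even the optimal value need not be determined.

**Example 2.** The necessity part of Theorem 5.1 does not extend to indefinite $B$. Take

$$A=I,\quad B=\operatorname{diag}(1,-1),\quad a=(\sqrt3,1)^T,\quad b=0,\quad\beta=1.$$

Assumption 2 holds with $\hat\lambda=0$. The multipliers are the roots of $\lambda^4-8\lambda+3$, two of which are nonreal. Here (6.1) gives $d=\pm1$.

For $d=-1$ the poles are nonreal, so Assumption 2 fails by Lemma 2.2. For $d=1$ we get the given problem and its negative $(-q,-g)$, which also violates Assumption 2. Thus the given problem is, up to equivalence, the only one satisfying Assumption 2 with these multipliers.

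**Example 3.** Distinctness is needed in Theorem 4.6. For $|r|<1$, the polynomial $(\lambda^2-1)(\lambda-r)^2$ comes from $A=\operatorname{diag}(0,-r)$ and $a=(1,0)^T$. By Lemmas 4.3 and 4.5, it also comes from a pair $(p,w)\in\mathcal T$. The two dual functions have degrees $2$ and $3$, so the instances are inequivalent.

## 7. Conclusions

We have studied how much of problem (1.1) is encoded in its $2n$ multipliers, assumed distinct. Given $\hat\lambda$ with $A+\hat\lambda B\succ0$, they determine the indices of the stationary points and the order of their values. When they are all real, they determine the problem up to equivalence. For the TRS, they can be any distinct real numbers, and outside a hypersurface their reality is also necessary for uniqueness.

Two questions remain open. By Theorems 5.2 and 2.3, the largest number of inequivalent TRS sharing $2n$ distinct multipliers lies between $2^{n-1}$ and $C_n$, and we have not found its exact value. We have also not described which sets of real multipliers occur under Assumption 2 when $B$ is indefinite.
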